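# A Polynomial-Time Approximation Scheme for Concave-Cost Production Planning with Remanufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a production planning problem in which demand is met by production or by remanufacturing returned items, and returned items may also be stored or disposed of. Yang, Golany, and Yu showed that the concave-cost problem is NP-hard even with stationary costs, and proposed a heuristic without a worst-case guarantee. We prove that for integer data and arbitrary nonnegative, time-varying concave costs, a plan within a factor $1+\epsilon$ of the optimum can be found in polynomial time for every fixed $\epsilon>0$. The inventory costs need only be monotone, so storage limits and backlogging are covered too. Unless P = NP, the scheme cannot be made fully polynomial and the nonnegativity assumption cannot be dropped, even with stationary costs.

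**Keywords:** production planning; remanufacturing; concave costs; approximation schemes

## 1. INTRODUCTION

We consider a manufacturer of a single item who knows the demands and the returns of used items for each of $T$ periods. A used item can be remanufactured, stored, or disposed of. Remanufactured and newly produced items serve demand equally well, and both can be stored. The goal is to minimize the total cost of production, remanufacturing, disposal, and the two inventories. When all costs are concave, the problem is called CPRP.

Richter and Sombrutzki [9] solved special cases by Wagner–Whitin type algorithms. Golany, Yang, and Yu [6] solved the linear-cost problem and proved CPRP NP-hard. Our starting point is the paper of Yang, Golany, and Yu [14]. Its main theorem states that CPRP is NP-hard even when costs are stationary. It also gives a pseudopolynomial exact algorithm and an $O(T^4)$ heuristic, whose quality is assessed by experiment.

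Other work has refined the complexity picture. van den Heuvel [12] also obtained NP-hardness under stationary costs. Teunter, Bayındır, and van den Heuvel [11] gave a polynomial algorithm for a stationary model with joint setups, and Retel Helmrich et al. [8] proved the general joint-setup and separate-setup models NP-hard. Closest to our subject, Arulselvan, Akartunalı, and van den Heuvel [3] showed that lot-sizing with remanufacturing has no fully polynomial time approximation scheme (FPTAS) unless P = NP, and gave a polynomial algorithm under restrictions on the costs. Sim [10] bounded the cost ratio of a polynomial-time policy under an assumption on the returns. Ahmed et al. [1] classified the exact complexity of related concave-cost flows on grids. We know of no earlier polynomial-time algorithm with even a constant performance ratio for CPRP with general nonnegative costs.

Here, we determine the approximability of the problem. Our main result, Theorem 2, is a polynomial-time approximation scheme (PTAS). For integer data and nonnegative costs, it finds a plan of cost at most $1+\epsilon$ times the optimum in $(T/\epsilon)^{O(1/\epsilon)}L^{O(1)}$ time, where $L$ bounds the bit lengths of quantities and cost values. Production, remanufacturing, and disposal must be uncapacitated and have concave costs, although any of them may be forbidden in any period. The inventory costs may be arbitrary monotone functions. No relation between returns and demands, or between the costs of different periods, is required. Theorem 1 records the limits on any such result. It is only a light modification of the reduction in [14], in the spirit of [3].

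We borrow several tools. The cycle-free structure of extreme flows is classical [2] and underlies the heuristic in [14]. Rounding costs and retaining the highest inventory attainable at a given cost are familiar from approximation schemes for capacitated lot-sizing; see van Hoesel and Wagelmans [13] and Chubanov, Kovalyov, and Pesch [4]. Enumerating a few expensive decisions, so that an error in one other decision is affordable, is standard for knapsack problems [5].

The obstacle in our problem is that a higher inventory does not dominate a lower one, since the surplus may be costly to hold or remove. We overcome it in two steps. First, we sort partial plans into polynomially many classes, within which every intermediate inventory level can be reached at little extra cost. Second, we show that it suffices to retain the highest member of each class, provided that partial plans are grown both forward and backward in time.

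Section 2 formulates the problem, and Section 3 gives the negative results. Section 4 represents a near-optimal plan as a path in a graph of polynomial size. Section 5 presents and analyzes the scheme, and Section 6 concludes.

## 2. THE GENERAL FORMULATION

We keep the notation of [14] and assume $T\ge 2$. For period $t=1,\dots,T$:

- $B_t$ and $D_t$ are the numbers of items returned and demanded;
- $x_t$, $z_t$, and $v_t$ are the numbers produced, remanufactured, and disposed of, at costs $P_t(x_t)$, $R_t(z_t)$, and $S_t(v_t)$;
- $u_t$ and $y_t$ are the closing inventories of used and new items, at costs $W_t(u_t)$ and $H_t(y_t)$.

The $B_t$, the $D_t$, and the boundary inventories $U_0,Y_0,U_T,Y_T$ are nonnegative integers. The problem is

$$\min\ \sum_{t=1}^T\big[P_t(x_t)+R_t(z_t)+S_t(v_t)+W_t(u_t)+H_t(y_t)\big]\tag{1}$$

over integer variables, subject to

$$u_t=u_{t-1}+B_t-z_t-v_t,\qquad y_t=y_{t-1}+x_t+z_t-D_t\qquad(t=1,\dots,T),\tag{2}$$

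$$(u_0,y_0)=(U_0,Y_0),\qquad (u_T,y_T)=(U_T,Y_T).\tag{3}$$

All cost functions vanish at 0. Sign restrictions are expressed by letting $P_t,R_t,S_t,W_t$ equal $+\infty$ at negative arguments. We call $x_t,z_t,v_t$ *activities*, of three different *kinds*. Unless stated otherwise, we assume the following.

**(A1)** Each of $P_t,R_t,S_t$ is either finite, nonnegative, and concave on the nonnegative integers, or equal to $+\infty$ on all positive integers. In the latter case the activity is forbidden.

**(A2)** Each of $W_t,H_t$ takes values in $[0,+\infty]$, is nondecreasing on the nonnegative integers, and is nonincreasing on the nonpositive integers.

A nonnegative concave function on the nonnegative integers is nondecreasing. Hence CPRP with nonnegative costs is a special case, obtained by setting $H_t=+\infty$ at negative arguments and charging nothing for the final inventories. Assumption (A2) also permits storage limits and backlogging. Every cost function $c$ satisfies

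$$c(j)\le\max\{c(i),c(k)\}\qquad\text{whenever } i\le j\le k.\tag{4}$$

A *plan* is an integer solution of (2) and (3). We assume that the optimal cost OPT is finite. A *partial plan* on $(t,t']$ consists of integer inventories $(u_t,y_t)$ and integer variables for periods $t+1,\dots,t'$ that satisfy (2). Its cost is the sum of the terms of (1) for these periods. Partial plans on adjacent intervals can be concatenated when their inventories at the common time agree, and their costs then add.

Put $M=1+U_0+Y_0+U_T+Y_T+\sum_t(B_t+D_t)$. Summing (2) gives

$$\sum_t(z_t+v_t)=U_0-U_T+\sum_tB_t,\qquad \sum_t(x_t+z_t)=Y_T-Y_0+\sum_tD_t.\tag{5}$$

Consequently, every real solution of (2) and (3) with nonnegative activities has all its variables in $[-M,M]$. Costs are given by an evaluation oracle. We assume that their finite values on $[-M,M]$ are rational, and let $L$ bound the bit lengths of these values and of $M$.

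As in [14], (2) describes a flow on nodes $O$, $I_1,\dots,I_T$, and $J_1,\dots,J_T$. The variables $x_t,z_t,v_t$ are the flows on arcs $(O,J_t)$, $(I_t,J_t)$, $(I_t,O)$. For $0<t<T$, the variables $u_t,y_t$ are the flows on $(I_t,I_{t+1})$, $(J_t,J_{t+1})$.

## 3. LIMITS ON APPROXIMATING THE CONCAVE-COST CASE

We use the fact that, under the Exponential Time Hypothesis (ETH), SUBSET SUM with $N$ items cannot be solved in time $2^{o(N)}$ times a polynomial in the input length [7].

**THEOREM 1:** The following hold for the stationary CPRP.

1. With nonnegative costs, there is no FPTAS unless P = NP. Under ETH, no approximation scheme runs in time $2^{o(1/\epsilon)}$ times a polynomial in the input length.
2. If disposal costs may be negative, then for no $\rho\ge0$ can a plan of cost at most $\mathrm{OPT}+\rho|\mathrm{OPT}|$ always be found in polynomial time, unless P = NP.

**PROOF:** Take a SUBSET SUM instance with positive integers $a_1,\dots,a_N$ and target $A$, where $0<A<\bar a=\sum_n a_n$. As in [14], let $T=N+1$, $B_n=a_n$ for $n\le N$, and $D_{N+1}=A$, with all other returns, demands, and boundary inventories zero. Let each activity cost 1 whenever it is positive. Let $W_t(u)=2u$ and $H_t(y)=0$ for $u,y\ge0$.

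For $n\le N$ we have $z_n+v_n+u_n\ge1$, so period $n$ costs at least 1. It costs exactly 1 only if $u_n=x_n=0$ and exactly one of $z_n,v_n$ is positive. A plan of cost $N$ also has no activity in period $N+1$. It therefore has $z_n\in\{0,a_n\}$ and $\sum_{n\le N} z_n=A$. Conversely, a subset with sum $A$ gives a plan of cost $N$. Thus $\mathrm{OPT}=N$ for yes-instances, and $\mathrm{OPT}\ge N+1$ otherwise. Accuracy $\epsilon=1/(N+1)$ separates the two cases, which proves 1.

For 2, put $\sigma=N/(\bar a-A)$, add $\sigma x$ to the production cost, and add $-\sigma v$ to the disposal cost. By (5), every plan has $\sum_tv_t-\sum_tx_t=\bar a-A$, so its cost falls by exactly $N$. Now $\mathrm{OPT}=0$ for yes-instances and $\mathrm{OPT}\ge1$ otherwise. The supposed algorithm would return a plan of cost 0 exactly for yes-instances. □

## 4. THE STRUCTURE OF NEAR-OPTIMAL SOLUTIONS

Fix an integer $K\ge5$ and a number $\Lambda>0$, which will be a guess of OPT. Put

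$$\mu=\frac{\Lambda}{5TK},\qquad G=5T(K+1).$$

For each cost function $c$, define the *rounded cost* $\hat c(i)=\lceil c(i)/\mu\rceil$ if $|i|\le M$ and this number is at most $G$. Put $\hat c(i)=+\infty$ otherwise. Then $c\le\mu\hat c$.

The function $\hat c$ is nonincreasing up to 0 and nondecreasing from 0 on, so it satisfies (4). It has $O(G)$ maximal intervals of constancy, which we call *steps* and can locate by binary search. Let $E$ be the set of endpoints of the finite-valued steps of all the $\hat W_t$ and $\hat H_t$. Then $|E|=O(TG)$.

**PROPOSITION 1:** If $\mathrm{OPT}\le\Lambda$, there are a plan of rounded cost at most $\mathrm{OPT}/\mu+5T\le G$ and times $0=t_0<\dots<t_m=T$ such that:

1. For $0<i<m$, at least one of $u_{t_i},y_{t_i}$ lies in $E$.
2. For $1\le i\le m$, at most two activities are positive in periods $t_{i-1}+1,\dots,t_i$. If there are two, they are of different kinds.

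**PROOF:** Take an optimal plan $f^*$. Each of its cost terms is at most $\Lambda$, and so has a finite rounded value. For $0<t<T$, confine $u_t$ and $y_t$ between the endpoints of the steps containing their values in $f^*$. Fix forbidden activities at zero, require the others to be nonnegative, and drop integrality. Together with (2) and (3), this defines a nonempty bounded network flow polytope with integer data.

Extend the permitted activities' costs to real arguments by linear interpolation. Their sum is concave, so it attains its minimum over the polytope at an extreme point $f$, which is integral. The total activity cost of $f$ is at most that of $f^*$. In particular, each activity cost of $f$ has a finite rounded value. The rounded inventory costs of $f$ equal those of $f^*$. Rounding up adds at most 1 to each of the $5T$ terms, so $f$ has rounded cost at most $\mathrm{OPT}/\mu+5T$.

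Let $t_1,\dots,t_{m-1}$ be all times strictly between 0 and $T$ at which $f$ has an inventory in $E$. Since $f$ is extreme, the arcs whose flows lie strictly between their bounds contain no undirected cycle [2]. These arcs include all positive activities, and both inventory arcs at each time $t$ with $t_{i-1}<t<t_i$. The inventory arcs connect the $I$-nodes of periods $t_{i-1}+1,\dots,t_i$ into one path and the $J$-nodes into another. Two positive activities of the same kind in these periods would close a cycle, and so would three of different kinds. □

We now encode such plans in a graph. A *gate* at time $t$, for $0<t<T$, selects one of $u_t,y_t$ and fixes it at a value in $E$. The other inventory is called the *level*. There is a single gate at time 0 and a single gate at time $T$. They fix $u_0=U_0$ and $u_T=U_T$, and their levels are $y_0$ and $y_T$.

A *block pattern* consists of two gates, at times $t<t'$, and two activities of different kinds in periods $t+1,\dots,t'$. All other activities in these periods are set to zero. The two selected ones may be zero as well.

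**PROPOSITION 2:** A block pattern and integer levels $q,q'$ at its two gates determine a unique partial plan, possibly of infinite cost. Each variable of this partial plan has the form

$$\pm\,\xi+\gamma,\qquad \xi\in\{0,\ q,\ q',\ q'-q\},\tag{6}$$

where the sign, the choice of $\xi$, and the integer $\gamma$ depend only on the pattern and the variable.

**PROOF:** The claim is clear for the boundary inventories and the unselected activities. The inner inventory arcs and the two selected activities form a spanning tree on $O$ and the nodes of the block. Their flows are therefore determined by (2). Delete a tree arc, and sum (2) over the component not containing $O$. Up to sign, the flow on the deleted arc is an integer constant, plus $q$ if the first level enters that component, minus $q'$ if the last level leaves it. □

There are $(TK)^{O(1)}$ block patterns, and each function $\xi\mapsto\hat c(\pm\xi+\gamma)$ arising from (6) changes value $O(G)$ times. We can thus partition the integers in $[-2M,2M]$ into $(TK)^{O(1)}$ intervals, called *cells*, on each of which all these functions are constant.

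Define an acyclic directed multigraph $\mathcal G$ as follows.

- A *vertex* $p$ is a gate together with a range $Q(p)$ for its level. For $0<t<T$, the range may be any cell. At times 0 and $T$ there is one vertex each, $p_{\rm in}$ and $p_{\rm out}$, with ranges $\{Y_0\}$ and $\{Y_T\}$. We write $\operatorname{top}(p)=\max Q(p)$.
- A *link* $e$ from $p$ to a later vertex $p'$ is a block pattern between their gates together with a cell $\Delta(e)$. A pair $(q,q')$ is *admissible* for $e$ if $q\in Q(p)$, $q'\in Q(p')$, and $q'-q\in\Delta(e)$.

By (6), each individual rounded cost term of the block is the same for all pairs admissible for $e$. The sum of these terms is the *weight* $w(e)$. We retain only links that have an admissible pair and finite weight. The graph has size $(TK)^{O(1)}$.

A *route* is a path in $\mathcal G$ of total weight at most $G$, with a level in $Q(p)$ at each of its vertices $p$, such that consecutive levels are admissible for the link between them. A single vertex with a level is a route of weight 0. A route defines a partial plan whose rounded cost equals its weight. Propositions 1 and 2 give the following.

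**COROLLARY 1:** If $\mathrm{OPT}\le\Lambda$, there is a route from $p_{\rm in}$ to $p_{\rm out}$ of weight at most $\mathrm{OPT}/\mu+5T$.

The *slack* of a route at $p$ is $\operatorname{top}(p)$ minus its level at $p$. Adding a constant to all levels preserves their differences. We therefore have the following *raising property*.

**(R)** If all slacks of a route are at least an integer $\delta\ge0$, then adding $\delta$ to all its levels gives a route with the same links.

## 5. THE POLYNOMIAL-TIME APPROXIMATION SCHEME

Although $\mathcal G$ is small, routes may reach a vertex at exponentially many levels. We shall replace these levels by polynomially many intervals. The partial plans that fill the intervals need not be routes.

### 5.1. Interpolating between Routes

We first show how to pass from one partial plan to another within a given stretch of time.

**PROPOSITION 3:** Let $f$ and $g$ be partial plans between the same two gates. Let the level of $g$ minus that of $f$ be $d$ at one gate and $d'$ at the other, in either order of time. Let $\delta$ be a positive integer with $d\le\delta\le d'$. Then there is a partial plan $h$ between these gates such that:

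1. At the gate with difference $d$, its level is that of $g$.
2. At the gate with difference $d'$, its level is that of $f$ plus $\delta$.
3. Each variable of $h$ lies between its values in $f$ and $g$.

**PROOF:** Restrict the flow network to $O$ and the periods concerned. Represent the earlier level by an additional arc leaving $O$, and the later level by an additional arc entering $O$. Name these two arcs $\ell$ and $\ell'$ so that $g-f$ equals $d$ on $\ell$ and $d'$ on $\ell'$. The fixed inventories of $f$ and $g$ agree, so $g-f$ is an integer circulation.

By flow decomposition [2], $g-f$ is a sum of unit flows around simple cycles. These traverse an arc forward only where $g-f$ is positive, and backward only where it is negative. Exactly $d'$ of the cycles contain $\ell'$, and they traverse it forward. One of $\ell,\ell'$ leaves $O$ and the other enters it, so a simple cycle containing both must also traverse $\ell$ forward. At most $\max\{d,0\}\le\delta$ cycles do so.

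Hence at least $d'-\delta$ cycles contain $\ell'$ and avoid $\ell$. Subtract exactly $d'-\delta$ of them from $g$ to obtain $h$. This gives 1 and 2. Since $h-f$ is the sum of the remaining cycles, 3 holds too. □

Proposition 3 can double the cost of the stretch to which it is applied. We therefore classify routes so that a single cheap stretch suffices.

Consider a route of weight $C$, and let $C_i$ be the weight of its first $i$ links. Call the $i$th link *named* if

$$C_{i-1}<jC/K\le C_i\qquad\text{for some } j\in\{1,\dots,K\}.$$

There are at most $K$ named links. Deleting them leaves at most $K+1$ subpaths, possibly single vertices, each of weight at most $C/K$. In each subpath, *mark* both ends and the earliest vertex at which the slack is smallest within that subpath.

The at most $3K+3$ marked vertices divide the route into *segments* with two properties.

**(S1)** Each segment is a named link or has weight at most $C/K$.

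**(S2)** The smallest slack on each segment is attained at one of its ends.

The *signature* of the route lists its marked vertices in order. For each segment, it also records the weight and, if the segment is a named link, that link. There are $(TK)^{O(K)}$ possible signatures. Routes with the same signature have the same end vertices and the same weight.

**PROPOSITION 4:** Let $f$ and $g$ be routes with the same signature and weight $C$. Suppose that their levels agree at one end, and are $q_f\le q_g$ at the other. For every integer $r\in[q_f,q_g]$, there is a partial plan between the same gates with the common level at the former end, level $r$ at the latter end, and rounded cost at most $(1+1/K)C$. It can be constructed in polynomial time.

**PROOF:** Put $\delta=r-q_f$. If $\delta=0$, take $f$. Otherwise, number the marked vertices $p_0,\dots,p_s$, starting from the end where the levels agree. Let $d_i$ be the level of $g$ minus that of $f$ at $p_i$. Then $d_0=0<\delta\le d_s$. Let $k$ be the largest index with $d_k<\delta$. We assemble the partial plan from three parts.

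*Between $p_0$ and $p_k$,* use $g$. By equality of signatures, this part has the same weight as the corresponding part of $f$.

*Between $p_{k+1}$ and $p_s$,* use $f$ with all levels raised by $\delta$. To see that this is allowed, let $i>k$. The level of $g$ at $p_i$ is at most $\operatorname{top}(p_i)$, so the slack of $f$ there is at least $d_i\ge\delta$. By (S2), the slack of $f$ is at least $\delta$ at every vertex of this part. By (R), raising leaves the weight unchanged.

*Between $p_k$ and $p_{k+1}$,* apply Proposition 3 to the two segments, with $d=d_k$ and $d'=d_{k+1}$. The resulting $h$ matches the other two parts at its ends. By (4), each rounded cost term of $h$ is at most the larger of the corresponding terms of $f$ and $g$. Let $w$ be the common weight of the two segments. If they are a named link, their rounded costs agree term by term, and $h$ has rounded cost at most $w$. Otherwise $h$ has rounded cost at most $2w\le w+C/K$, by (S1).

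The total is at most $C+C/K$. To compute $h$, we need not list unit cycles. Conditions 1–3 of Proposition 3, together with (2), form a feasible flow problem with integer bounds, and an integer solution can be found in polynomial time. □

### 5.2. Windows and the Algorithm

For given $K$ and $\Lambda$, the algorithm has three steps.

**Step 1: forward windows.** For each vertex $a$, grow routes that start at $a$ with level $\operatorname{top}(a)$. At $a$, keep the one-vertex route, and record $\{\operatorname{top}(a)\}$ as a *forward window from $a$* of weight 0. We call this window *trivial*. Then process the later vertices $p$ in order of time, as follows.

(a) Consider each link $e$ from a vertex $p'$ to $p$, and each route $g$ kept at $p'$ whose weight plus $w(e)$ is at most $G$. If $q$ is the last level of $g$, form the interval
$$X=Q(p)\cap\big(q+\Delta(e)\big).$$
If $X$ is nonempty, extend $g$ along $e$ to the level $\max X$. The extended route is a *candidate*, with interval $X$.

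(b) For each signature among the candidates at $p$, keep one candidate whose last level is highest.

(c) For every candidate, kept or not, record a forward window $[\min X,\ q^*]$ from $a$ at $p$. Here $X$ is its interval, and $q^*$ is the last level of the kept route with its signature. The weight of the window is the weight of the candidate.

**Step 2: backward windows.** For each vertex $b$, do the same in reverse order of time with routes that end at $b$ with level $\operatorname{top}(b)$. A kept route with first level $q$ is extended backward along a link $e$ leaving $p$, using
$$X=Q(p)\cap\big(q-\Delta(e)\big).$$
The candidate again takes the level $\max X$, and for each signature we keep a candidate whose first level is *highest*. The recorded intervals, including the trivial one at $b$, are the *backward windows to $b$*.

**Step 3: a shortest path.** Form a multigraph $\Gamma$ on the vertices of $\mathcal G$. Let $a$ be earlier than $b$. Whenever a forward window from $a$ and a backward window to $b$ are recorded at the same vertex and share a level, insert an arc from $a$ to $b$. Its length is the sum of the two windows' weights. Find a shortest path from $p_{\rm in}$ to $p_{\rm out}$ in $\Gamma$, if one exists.

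We write $\operatorname{dist}(a,b)$ for the distance in $\Gamma$, with $\operatorname{dist}(a,a)=0$.

Every window at $p$ is contained in $Q(p)$. Its upper end is the level at $p$ of a kept route of the same weight. Moreover, the window recorded for a candidate contains that candidate's interval $X$. These facts give the following *extension property*.

**(E)** Let $q$ be the upper end of a forward window from $a$ at $p$, of weight $\alpha$. Let $(q,q')$ be admissible for a link $e$ from $p$ to $p'$, with $\alpha+w(e)\le G$. Then $q'$ lies in a forward window from $a$ at $p'$ of weight $\alpha+w(e)$. The same holds for backward windows with time reversed.

### 5.3. The Performance Guarantee

We first show that paths in $\Gamma$ yield good plans, and then that $\Gamma$ contains a short path.

**PROPOSITION 5:** A path of length $C$ from $p_{\rm in}$ to $p_{\rm out}$ in $\Gamma$ can be converted in polynomial time into a plan of rounded cost at most $(1+1/K)C$.

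**PROOF:** Let $r$ be a level in a forward window from $a$ at $p$, of weight $\alpha$. We claim that there is a partial plan from level $\operatorname{top}(a)$ at $a$ to level $r$ at $p$, of rounded cost at most $(1+1/K)\alpha$.

This is clear for a trivial window. Otherwise, consider the candidate for which the window was recorded, and its interval $X$. If $r\in X$, changing the candidate's last level to $r$ gives a route of weight $\alpha$. If $r>\max X$, apply Proposition 4 to the candidate and the kept route with its signature. This proves the claim. The same argument applies to backward windows, because Proposition 4 allows the common level to be at either end.

For an arc from $a$ to $b$ in $\Gamma$, join the two partial plans at a level shared by its windows. The result leads from level $\operatorname{top}(a)$ at $a$ to level $\operatorname{top}(b)$ at $b$. Its rounded cost is at most $1+1/K$ times the length of the arc. The partial plans of consecutive arcs have the same inventories at their common vertex, so they concatenate to a plan. □

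**PROPOSITION 6:** Consider a route of weight $C$, with vertices $p_0,\dots,p_m$ and levels $q_0,\dots,q_m$. Suppose that:

1. $q_0$ lies in a forward window from $a$ at $p_0$, of weight $\alpha$.
2. $q_m$ lies in a backward window to $b$ at $p_m$, of weight $\beta$.
3. $\alpha+C+\beta\le G$.

Then $\operatorname{dist}(a,b)\le\alpha+C+\beta$.

**PROOF:** We use induction on $m$, for all $a$ and $b$ simultaneously. If $m=0$, the two windows share a level. Then either $a=b$, or $\Gamma$ has an arc from $a$ to $b$ of length $\alpha+\beta$.

Let $m\ge1$, and let $\bar q_0$ and $\bar q_m$ be the upper ends of the two windows. Put

$$\delta=\min\Big(\{\bar q_0-q_0,\ \bar q_m-q_m\}\cup\{\operatorname{top}(p_i)-q_i: 0<i<m\}\Big)\ge0.$$

Windows are contained in the ranges of their vertices, so every slack of the route is at least $\delta$. Raise all levels by $\delta$. By (R) and the choice of $\delta$, we obtain a route with the same links that still satisfies 1–3. At least one of the following cases now applies.

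*Case 1: the first level equals $\bar q_0$.* Let $e$ be the first link. By (E), the level at $p_1$ lies in a forward window from $a$ of weight $\alpha+w(e)$. Apply the induction hypothesis to the subroute from $p_1$ to $p_m$, whose weight is $C-w(e)$.

*Case 2: the last level equals $\bar q_m$.* Remove the last link and argue in the same way, using (E) for backward windows.

*Case 3: the level at some $p_i$, $0<i<m$, equals $\operatorname{top}(p_i)$.* Split the route at $p_i$ into subroutes of weights $C'$ and $C''$. Both have fewer than $m$ links. The first ends in the trivial backward window to $p_i$, and the second starts in the trivial forward window from $p_i$. The induction hypothesis gives

$$\operatorname{dist}(a,p_i)\le\alpha+C',\qquad \operatorname{dist}(p_i,b)\le C''+\beta.$$

Adding the two inequalities completes the proof. □

The induction loses nothing, however often it splits the route. The interpolation cost is paid only in Proposition 5, and only on the arcs of the final path.

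**THEOREM 2:** Under (A1) and (A2), for every $\epsilon\in(0,1]$, a plan for (1)–(3) of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically with

$$(T/\epsilon)^{O(1/\epsilon)}\,L^{O(1)}$$

bit operations and cost evaluations. In particular, CPRP with integer data and nonnegative costs has a PTAS.

**PROOF:** Put $K=\lceil5/\epsilon\rceil$. Run the algorithm for every $\Lambda=2^j$ with $j$ an integer and $-L\le j\le L+\lceil\log_2 5T\rceil$. Convert each path found into a plan by Proposition 5, and return the plan of least true cost.

Consider a run with $\Lambda\ge\mathrm{OPT}$. The route of Corollary 1 starts in the trivial forward window from $p_{\rm in}$ and ends in the trivial backward window to $p_{\rm out}$. Proposition 6 gives

$$\operatorname{dist}(p_{\rm in},p_{\rm out})\le\mathrm{OPT}/\mu+5T.$$

By Proposition 5 and $c\le\mu\hat c$, this run yields a plan of true cost at most

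$$\Big(1+\frac1K\Big)\big(\mathrm{OPT}+5T\mu\big)=\Big(1+\frac1K\Big)\Big(\mathrm{OPT}+\frac{\Lambda}{K}\Big).\tag{7}$$

Any positive finite plan cost lies in $[2^{-L},\,5T\cdot2^L]$. If $\mathrm{OPT}>0$, some run therefore has $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. For that run, (7) is at most

$$(1+1/K)(1+2/K)\,\mathrm{OPT}\le(1+5/K)\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.$$

If $\mathrm{OPT}=0$, the run with $\Lambda=2^{-L}$ yields a cost below $2^{-L}$, which must be 0.

There are $O(L+\log T)$ runs. In each, $\mathcal G$ has size $(TK)^{O(1)}$ and is built in $(TKL)^{O(1)}$ time. For each pair of vertices and each direction, at most one route per signature is kept. Each candidate is determined by a kept route and a link. Hence the numbers of kept routes, candidates, windows, and arcs of $\Gamma$ are all $(TK)^{O(K)}$. Every route has at most $T$ links, and all numbers involved have bit length polynomial in $T$, $L$, and $\log K$. The stated running time follows. □

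Theorem 1 excludes a relative guarantee when disposal earns a salvage revenue. An additive guarantee remains available.

**COROLLARY 2:** Keep (A1) and (A2), except that the concave disposal costs may be negative. Suppose that $S_t(v)\ge-\sigma v$ for all $t$ and all $v\ge0$, where $\sigma\ge0$ is a given rational number. For every fixed $\epsilon\in(0,1]$, one can find in polynomial time a plan of cost at most

$$\mathrm{OPT}+\epsilon\Big[\mathrm{OPT}+\sigma\Big(U_0-U_T+\sum_tB_t\Big)\Big].$$

**PROOF:** Add $\sigma v$ to each $S_t(v)$ and $\sigma z$ to each $R_t(z)$. The new costs satisfy (A1). By (5), the cost of every plan rises by the same amount, $\sigma(U_0-U_T+\sum_tB_t)$. Apply Theorem 2 to the new instance. □

## 6. CONCLUDING REMARKS

Production planning with remanufacturing, integer data, and nonnegative concave costs has a PTAS and, unless P = NP, no FPTAS. Both statements hold for stationary as well as time-varying costs. The polynomial in our running time has a high degree, so the scheme is a complexity result and not a practical replacement for the heuristic of [14]. We have not tested it computationally.

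Two questions remain open. The first is whether a running time of the form $F(1/\epsilon)\,(TL)^{O(1)}$ is possible. By Theorem 1, $F$ cannot be subexponential under ETH. The second is whether a PTAS exists with arbitrary capacities on production, remanufacturing, and disposal. Proposition 1 does not extend to that case, since a block may then contain many activities running at capacity.

## REFERENCES

[1] S. Ahmed, Q. He, S. Li, and G.L. Nemhauser, On the computational complexity of minimum-concave-cost flow in a two-dimensional grid, arXiv:1602.08515 (2016).

[2] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, Network flows: Theory, algorithms, and applications, Prentice Hall, Englewood Cliffs, NJ, 1993.

[3] A. Arulselvan, K. Akartunalı, and W. van den Heuvel, Economic lot-sizing problem with remanufacturing option: Complexity and algorithms, Optim Lett (2021), doi:10.1007/s11590-021-01768-3.

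[4] S. Chubanov, M.Y. Kovalyov, and E. Pesch, An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure, Math Program 106 (2006), 453–466.

[5] A.M. Frieze and M.R.B. Clarke, Approximation algorithms for the m-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses, European J Oper Res 15 (1984), 100–109.

[6] B. Golany, J. Yang, and G. Yu, Economic lot-sizing with remanufacturing options, IIE Trans 33 (2001), 995–1003.

[7] K. Jansen, F. Land, and K. Land, Bounding the running time of algorithms for scheduling and packing problems, SIAM J Discrete Math 30 (2016), 343–366.

[8] M.J. Retel Helmrich, R. Jans, W. van den Heuvel, and A.P.M. Wagelmans, Economic lot-sizing with remanufacturing: Complexity and efficient formulations, IIE Trans 46 (2014), 67–86.

[9] K. Richter and M. Sombrutzki, Remanufacturing planning for the reverse Wagner/Whitin models, European J Oper Res 121 (2000), 304–315.

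[10] C.-K. Sim, An environmentally sustainable feasible policy for dynamic lot sizing model with remanufacturing and separate setup costs: Time complexity and optimality, preprint, Optimization Online, version of December 2025.

[11] R.H. Teunter, Z.P. Bayındır, and W. van den Heuvel, Dynamic lot sizing with product returns and remanufacturing, Int J Prod Res 44 (2006), 4377–4400.

[12] W. van den Heuvel, On the complexity of the economic lot-sizing problem with remanufacturing options, Econometric Institute Report EI 2004-46, Erasmus University Rotterdam, 2004.

[13] C.P.M. van Hoesel and A.P.M. Wagelmans, Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems, Math Oper Res 26 (2001), 339–357.

[14] J. Yang, B. Golany, and G. Yu, A concave-cost production planning problem with remanufacturing options, Naval Res Logist 52 (2005), 443–458.
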